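# Coordinated trajectory tracking of VTOL UAVs and controllable nonlinear systems under the leader's own input limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tracking of a bounded leader, whose future is unknown, by followers with the same dynamics and the same compact convex input set. The model is known and measurements are exact. First, a randomized causal law is built for controllable control-affine systems that satisfy the strong accessibility rank condition. With probability one it meets the leader's state in finite time, and it then copies the leader's input. The leader may saturate permanently, provided that it does not react to the follower and its input is uniformly regulated (for instance, bang-bang with a dwell time). For controllable analytic systems the rank condition is necessary even with preview, and it is automatic if an equilibrium exists. Next, a deterministic law using only state samples is shown to converge under a local controllability condition on one limit trajectory of the leader. Both laws are applied to identical vertical take-off and landing (VTOL) unmanned aerial vehicles (UAVs) whose hover input is interior, over any fixed directed graph rooted at the leader. There the deterministic law converges globally whenever the leader's input margin, averaged over unit intervals, does not tend to zero. Any known uniform margin, together with a known angular velocity bound and input feedforward, also gives local exponential stability.

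## 1 Introduction

Leader-follower tracking is a basic task for teams of VTOL UAVs. It is usually solved hierarchically: a position loop produces a command force, and an attitude loop aligns the thrust with it [1]. In a team of identical vehicles, however, the leader can use all the thrust and torque that a follower has. It is then unclear whether a follower that starts with an error can ever remove it.

Existing designs avoid this question by holding actuation in reserve. Zou and Meng [2] treat directed graphs with a distributed estimator and a saturated command force. Their thrust has an a priori bound, but the leader's acceleration must stay below gravity and no torque limit is imposed. The predictive design of [3] also limits only the thrust. Martins, Cardeira and Oliveira [4] obtain robust global tracking with both inputs bounded. They require a vertical reference acceleration below gravity, and torque limits above worst-case bounds on the inertial and gyroscopic terms. Free fall is allowed in [5], with practical tracking and no upper thrust limit.

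For general systems, asymptotic controllability implies feedback stabilization of a point [6], whereas continuous stabilizers for all trajectories may fail to exist [7]. Equal limits are the subject of the lion-and-man game, in which the man can avoid exact capture [8]. Discrete pure pursuit still achieves approximate capture in compact geodesic spaces with a betweenness property [9]. These pursuit results concern first-order motion without drift.

This paper takes up the tracking problem of [2] with no reserve on the followers' side. It makes three contributions.

1. Among controllable analytic control-affine systems, exact tracking is characterized. If just one leader can be met from every initial state *with* preview, then a single randomized law *without* preview almost surely catches every bounded, non-reacting leader with a uniformly regulated input (Theorem 3.1).
2. A deterministic sampled law is shown to track bounded leaders with merely measurable inputs. The follower must be able to reach the leader's initial state. Local controllability is needed only at uncountably many instants of one limit trajectory (Theorem 3.2).
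3. For identical VTOL UAVs that can hover strictly inside their limits, these laws give global coordinated tracking with arbitrary inertia and coupled rotor constraints (Theorem 3.3). In contrast to [2–4], the leader may flip, cut its motors and saturate.

To my knowledge these results are new, although several ingredients are not. Running to the target's last observed state is the pure pursuit of [9], and following an evader's trail is an old device in pursuit with curvature constraints [10]. Repeated random guessing appears in [11], and steering through nilpotent approximations in [12]. The results concern what is achievable: the laws solve two-point steering problems, and no robustness comparable to that of [4] is claimed.

Section 2 formulates the problem and collects known facts. Section 3 develops the laws and proves the theorems. Section 4 examines the hypotheses through examples, and Section 5 concludes.

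**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_3=[0,0,1]^T$, and $a^\times b=a\times b$. The interior and boundary of $U$ are $\operatorname{int}U$ and $\partial U$. The letter $C$ denotes constants that may change from line to line.

## 2 Background

### 2.1 Problem statement

Consider a leader, labeled $0$, and followers $1,\dots,n$, all governed by

$$
\dot p_i=v_i,\qquad \dot v_i=-ge_3+\frac{T_i}{m}R_ie_3,\qquad \dot R_i=R_i\omega_i^\times,\qquad J\dot\omega_i=-\omega_i^\times J\omega_i+\tau_i. \tag{1}
$$

Here $p_i$, $v_i$, $R_i\in \mathrm{SO}(3)$ and $\omega_i$ are the position, velocity, attitude and body angular velocity. The mass is $m$, and $J$ is any symmetric positive definite matrix. Every input $u_i=(T_i,\tau_i)$ takes values in the same set $U$.

Given offsets $\delta_i$ with $\delta_0=0$, put $x_i=(p_i-\delta_i,v_i,R_i,\omega_i)$, which also solves (1). The objective is

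$$
\lim_{t\to\infty}\|x_i(t)-x_0(t)\|=0,\qquad i=1,\dots,n. \tag{2}
$$

**Assumption 2.1.** The set $U\subset[0,\infty)\times\mathbb R^3$ is compact and convex, and $(mg,0)\in\operatorname{int}U$.

**Assumption 2.2.** The leader's state $x_0$ is bounded.

The leader's *margin* is $\mu(t)=\operatorname{dist}(u_0(t),\partial U)$. It may vanish.

The laws are developed for the general system

$$
\dot x=f_0(x)+\sum_{l=1}^q u^lf_l(x),\qquad x\in X,\quad u\in U. \tag{3}
$$

Throughout, $X$ is a connected, properly embedded submanifold of a Euclidean space, without boundary. The fields $f_l$ are smooth, and $U\subset\mathbb R^q$ is compact and convex with nonempty interior. An *input* is a measurable $U$-valued function, and solutions are assumed to exist for all positive times. Model (1) has these properties and is analytic.

Let $\mathcal R_t(x)$ be the set reachable from $x$ in time exactly $t$. The system is *controllable* if every state can be reached from every other. A *leader* is any solution $y$ of (3) on $[0,\infty)$. The follower *meets* it if $x(t)=y(t)$ for some $t$. A law is *causal* if it uses no future values of the leader's state or input.

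**Definition 2.1.** An input is *uniformly regulated* if for every $\varepsilon>0$ there is an $M$ with the following property. Each interval $[t,t+1]$ with $t\ge M$ can be cut at no more than $M$ points so that the input oscillates by at most $\varepsilon$ on each open piece.

This class contains uniformly continuous inputs, bang-bang inputs with a dwell time, and inputs whose variation on unit intervals is uniformly bounded.

### 2.2 Graph theory

Information flows along a fixed directed graph on $\{0,\dots,n\}$. An edge $(j,i)$ lets vehicle $i$ read the state of vehicle $j$ and, where a law requires it, its current input.

**Assumption 2.3.** Every follower can be reached from node $0$ by a directed path.

Before the flight, a token carrying a hop count is flooded from the leader. Each follower $i$ takes the first neighbor from which it receives the token as its *parent* $\pi(i)$, and learns its *depth*. This produces a spanning tree without global knowledge of the graph.

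### 2.3 Paths, signatures and accessibility

On $X\times\mathbb R$, define $F_0=(f_0,1)$ and $F_l=(f_l,0)$ for $l\ge1$.

**Definition 2.2.** System (3) satisfies the *rank condition* if $F_0,\dots,F_q$ and their iterated Lie brackets span every tangent space of $X\times\mathbb R$.

This is the strong accessibility condition of [13].

A *path* is an absolutely continuous curve $\gamma=(\gamma^0,\dots,\gamma^q)$ on a compact interval. Its length is $|\gamma|$. Its *duration* is the increment of $\gamma^0$, which may have either sign. Write $x\cdot\gamma$ for the end point of $dx=\sum_{l=0}^qf_l(x)\,d\gamma^l$, write $\gamma\gamma'$ for concatenation, and write $\Delta_r\gamma$ for the path multiplied by $r>0$.

An input $u$ is identified with the path $d\gamma=(1,u)\,dt$. Thus $\Delta_ru$ takes the same values as $u$, over an interval $r$ times as long. Define

$$
d(x,x')=\inf\{|\gamma| : x\cdot\gamma=x',\ \gamma\text{ has duration }0\}.
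$$

This function is symmetric and satisfies the triangle inequality. For a fixed $s\ge1$, the *signature* $S(\gamma)$ is the list of iterated integrals of $\gamma$ of orders at most $s$. The duration is one of its entries.

The following facts are standard. See [14] for (a) and (b), [15] for (c), and [16] for (d) and (e).

**Lemma 2.1.**

(a) The signatures form a Lie group $G$, with $S(\gamma\gamma')=S(\gamma)S(\gamma')$, on which $\Delta_r$ induces an automorphism. Moreover, $S(\gamma)$ is the end point, from the identity, of a system $d\xi=\sum_l E_l(\xi)\,d\gamma^l$ whose left-invariant fields generate the Lie algebra of $G$. The sets $\{S(\gamma):|\gamma|<\eta\}$, $\eta>0$, form a neighborhood basis of the identity.

(b) Let $K\subset X$ be compact. If $x\in K$, $S(\gamma)=S(\gamma')$, and $|\gamma|,|\gamma'|\le\ell$ with $\ell$ small, then $\|x\cdot\gamma-x\cdot\gamma'\|\le C\ell^{s+1}$.

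(c) If brackets of length at most $s$ span over $K$, then $d(x,x')\le C\|x-x'\|^{1/s}$ for all sufficiently close $x,x'\in K$.

(d) (Krener) For a bracket-generating family of vector fields, the set reachable in forward time from any point has nonempty interior.

(e) (Hermann–Nagano) The orbits of an analytic family are immersed submanifolds. Their tangent spaces are spanned by the fields and their brackets.

## 3 Main results

A randomized law and a deterministic law are first developed for one follower of the form (3). Their hypotheses are then verified for the VTOL UAV, and a local feedback is added. Finally, the whole team is analyzed.

### 3.1 Randomized tracking law design

The follower approaches along a nominal input of its own, around which it has room to correct. As the meeting time nears, this room and the error in predicting the leader shrink at the same rate in the distance $d$. Two lemmas prepare the construction.

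**Lemma 3.1.** If (3) is controllable and satisfies the rank condition, then for all $x,z\in X$ there is a $D(x,z)\ge0$ such that $z\in\mathcal R_t(x)$ for every $t\ge D(x,z)$.

*Proof.* Since $U$ has interior, the fields $F_0+\sum_lu^lF_l$ with $u\in U$ are bracket generating. By Lemma 2.1(d), some $x'$ lies in $\mathcal R_t(x)$ for all $t$ in an open interval. Steering $x'$ back to $x$ shows that the return times to $x$ contain an interval. Return times are closed under addition, so they contain a half-line. Now append a transfer from $x$ to $z$. ∎

**Lemma 3.2.** For each $s$ there are an input $w$ on $[0,1]$ and constants $\eta,\varepsilon\in(0,1]$ with the following properties. Let $\nu=(\Delta_{1/2}w)(\Delta_{1/4}w)\cdots$, which is an input on $[0,1]$.

(a) For every path $\beta$ of duration zero with $|\beta|<\eta$, some input $u$ on $[0,1]$ satisfies $S(u\nu)=S(w\nu\beta)$.

(b) If two inputs $u,u'$ on $[0,2]$ differ by at most $\varepsilon$ almost everywhere, then $S(u')=S(u\beta)$ for some path $\beta$ of duration zero with $|\beta|\le\eta/16$.

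*Proof.* By Lemma 2.1(a) and (d), the set of signatures of inputs of all durations has an interior point in $G$, necessarily of positive duration. This set is invariant under dilations. It therefore has an interior point $S(w)$ of duration one.

For small $\eta$, the element $S(w)S(\nu)S(\beta)S(\nu)^{-1}$ is close to $S(w)$ and has duration one. Hence it equals $S(u)$ for an input $u$ on $[0,1]$. This proves (a).

Signatures of inputs on $[0,2]$ lie in a compact set, and they depend uniformly continuously on the input in the supremum norm. Thus $S(u)^{-1}S(u')$ tends to the identity uniformly as $\varepsilon\to0$. It has duration zero, so Lemma 2.1(a) gives (b). ∎

Fix these objects for every $s$. Also fix dense sequences $(z_a)$ in $X$ and $(\bar u_b)$ in $U$.

**Law 1.** The follower works in rounds. A round starting at time $t$ has four steps.

1. Draw an integer $N\ge1$ with probability $2^{-N}$, and set
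$$\vartheta=t+1+\max_{a\le N}D(x(t),z_a).$$
Then draw $(s,L,j,a,b)$ uniformly among the tuples in $\{1,\dots,N\}^5$ with $j\le L$.

2. Put $t^*=\vartheta+j/L$, $r_k=2^{-k-1}/L$ and $t_k=t^*-2r_k$. Thus $[t_0,t^*]$ is the $j$th of $L$ equal slots of $[\vartheta,\vartheta+1]$. Steer to $x(t_0)=z_a$, using Lemma 3.1.

3. At each $t_k$, form the predicted arrival states
$$
P_k=x(t_k)\cdot\Delta_{r_k}(w\nu),\qquad Q_k=y(t_k)\cdot\Delta_{r_k}\bar u_b, \tag{4}
$$
where $\bar u_b$ is regarded as a constant input on $[0,2]$. On $[t_k,t_{k+1}]$, apply an input that brings $\|P_{k+1}-Q_k\|$ within $r_k^{s+1}$ of its infimum.

4. If $x(t^*)=y(t^*)$, copy the leader's input from then on. Otherwise start a new round.

Step 3 is causal, because $P_{k+1}$ depends only on the follower's state and input. All draws are discrete, so no measurable selection is needed. The law uses no bounds on the leader.

**Theorem 3.1.** Let system (3) be controllable.

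(i) Suppose the rank condition holds. Let the leader be bounded, have a uniformly regulated input, and be independent of the draws. Then, from every initial state, Law 1 almost surely gives $x(t)=y(t)$ for all sufficiently large $t$.

(ii) Suppose $X$ and the fields are analytic. If some leader can be met from every initial state, even with full preview, then the rank condition holds. In particular, it holds if (3) has an equilibrium with input in $U$.

Part (i) is obtained in two steps. Proposition 3.1 shows that a good guess leads to an exact meeting. Proposition 3.2 bounds the probability of a good guess from below.

**Proposition 3.1.** Assume the rank condition. Let the leader stay in a compact set $K_0$, let $K$ be a compact neighborhood of $K_0$, and let brackets of length at most $s$ span over $K$. For every sufficiently large $L$ there is a $\rho>0$ with the following property.

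For any slot of length $1/L$, the point $z^*$ defined by $z^*\cdot\Delta_{r_0}(w\nu)=y(t^*)$ exists and lies in $K$. If $\|z_a-z^*\|\le\rho$, and the leader's input is within $\varepsilon$ of $\bar u_b$ almost everywhere on the slot, then $x(t^*)=y(t^*)$.

*Proof.* Take $\rho\le1/L$. All paths below have length $O(1/L)$. For large $L$ they therefore have well-defined end points, and all points considered lie in $K$. The constants do not depend on $k$ or on the slot. By Lemma 2.1(c), a Euclidean error $O(r_k^{s+1})$ gives a $d$-error $O(r_k^{1+1/s})$. Take $L$ so large that each such error below is at most $\eta r_k/16$.

Rescale the leader's input on $[t_k,t^*]$ to an input $u'$ on $[0,2]$. Lemma 3.2(b) gives $S(u')=S(\bar u_b\beta)$ with $|\beta|\le\eta/16$. By Lemma 2.1(b), the point $Q_k\cdot\Delta_{r_k}\beta$ is within $O(r_k^{s+1})$ of $y(t^*)$. Hence

$$
d(Q_k,y(t^*))\le\eta r_k/8,\qquad k\ge0. \tag{5}
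$$

We now prove by induction that

$$
d(P_k,Q_k)<\eta r_k. \tag{6}
$$

Lipschitz dependence on the initial state gives $\|P_0-y(t^*)\|\le C\rho$. For small $\rho$, Lemma 2.1(c) and (5) then give (6) for $k=0$.

Suppose (6) holds for some $k$. Then there is a path $\beta$ of duration zero, with $|\beta|<\eta$, such that

$$
Q_k=x(t_k)\cdot\Delta_{r_k}(w\nu\beta).
$$

Take $u$ from Lemma 3.2(a). Since $\nu=\Delta_{1/2}(w\nu)$, applying $\Delta_{r_k}u$ on $[t_k,t_{k+1}]$ would give

$$
P_{k+1}=x(t_k)\cdot\Delta_{r_k}(u\nu).
$$

The last two paths have the same signature, so this input would give $\|P_{k+1}-Q_k\|\le Cr_k^{s+1}$. The input actually chosen in Step 3 satisfies the same bound with $C+1$. Thus $d(P_{k+1},Q_k)\le\eta r_k/16$. Using (5) for $k$ and $k+1$,

$$
d(P_{k+1},Q_{k+1})\le\eta r_k\left(\tfrac1{16}+\tfrac18+\tfrac1{16}\right)<\eta r_{k+1}.
$$

This proves (6). By (5) and (6), $P_k\to y(t^*)$. By (4), $P_k\to x(t^*)$. ∎

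**Proposition 3.2.** Under the hypotheses of Theorem 3.1(i), there is a $c>0$ such that every sufficiently late round succeeds with probability at least $c$, conditionally on the earlier rounds.

*Proof.* Fix the leader and let $K_0$ be the closure of its trajectory. Choose $K$ and $s$ as in Proposition 3.1, which fixes $\varepsilon$. Let $M$ correspond to $\varepsilon/2$ in Definition 2.1. Fix a sufficiently large $L>M$ and its $\rho$.

Choose $N_0\ge\max\{s,L\}$ so that every point of $K$ is within $\rho$ of some $z_a$ with $a\le N_0$, and every point of $U$ is within $\varepsilon/2$ of some $\bar u_b$ with $b\le N_0$.

Consider a round that starts after time $M$ and draws $N=N_0$. The window $[\vartheta,\vartheta+1]$ is fixed before the tuple is drawn. Since $L>M$, one of its open slots contains no cut point. For this slot, some $a,b\le N_0$ satisfy the conditions of Proposition 3.1. At least one tuple therefore succeeds, and we may take $c=2^{-N_0}N_0^{-5}$. ∎

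*Proof of Theorem 3.1.* Each round lasts a finite time, which is at least one. By Proposition 3.2, the probability that all rounds fail is zero. After a success, uniqueness of solutions keeps $x=y$. This proves (i).

For (ii), solutions of the time-augmented system remain in orbits of $F_0,\dots,F_q$. If one leader $y$ can be met from every state, then $X\times\{0\}$ lies in the orbit of $(y(0),0)$. This orbit is invariant under the flow of $F_0$, which is transverse to $X\times\{0\}$. It therefore has nonempty interior and full dimension.

Lemma 2.1(e) gives the rank condition on $X\times\{0\}$, and time invariance gives it everywhere. Finally, a leader resting at an equilibrium can be met from every state by controllability. ∎

**Remark 3.1.** The constant $c$ can be extremely small, and no useful bound on the meeting time is claimed. Example 4.2 shows that randomization cannot be removed from Theorem 3.1.

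### 3.2 Deterministic tracking law design

The second law repeatedly steers to the leader's latest observed state. The leader has just made the same transfer, so the follower never needs more time than the leader did.

**Law 2.** At $t_0=0$, steer from $x(0)$ to $y(0)$ in any time $\theta_0>0$. Put $h_k=\theta_0/(k+1)$ and $t_{k+1}=t_k+\theta_k$. At each $t_k$ with $k\ge1$, read $y(t_k)$ and define

$$
\Theta_k=\{\theta\ge h_k : y(t_k)\in\mathcal R_\theta(x(t_k))\}.
$$

Steer to $y(t_k)$ in a time $\theta_k\in\Theta_k$ satisfying

$$
\theta_k\le\min\{\theta_{k-1},\ \inf\Theta_k+h_k\}. \tag{7}
$$

Since $x(t_k)=y(t_{k-1})$, we have $\theta_{k-1}\in\Theta_k$, so (7) can always be met. Since $\sum_k h_k=\infty$, the sampling times do not accumulate. The leader's input is never read.

Let $y$ be bounded. Every sequence $\sigma_j\to\infty$ has a subsequence along which $y(\sigma_j+\cdot)$ converges locally uniformly on $\mathbb R$ and the shifted inputs converge weakly on bounded intervals. Because (3) is affine in $u$ and $U$ is compact and convex, the limits solve (3). Such a limit $\bar y$ is called a *limit trajectory*.

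**Definition 3.1.** A time $t$ is *regular* for $\bar y$ if the following hold for every $h>0$:

- $\mathcal R_h(\bar y(t))$ is a neighborhood of $\bar y(t+h)$;
- every state near $\bar y(t-h)$ can be steered to $\bar y(t)$ in time $h$.

**Theorem 3.2.** Let the leader be bounded, and let one of its limit trajectories have uncountably many regular times. If $y(0)$ is reachable from $x(0)$ in positive time, then Law 2 gives $\|x(t)-y(t)\|\to0$.

*Proof.* The durations $\theta_k$ decrease to some $\theta\ge0$. Suppose that $\theta>0$.

Let $\bar y=\lim_j y(\sigma_j+\cdot)$ be the given limit trajectory, and define $k_j$ by $t_{k_j}\le\sigma_j<t_{k_j+1}$. Along a subsequence, $t_{k_j}-\sigma_j$ converges to some $c$. Then

$$
t_{k_j+l}-\sigma_j\to c+l\theta\qquad\text{for every }l\in\mathbb Z.
$$

Some regular time $t^*$ lies outside $c+\theta\mathbb Z$. Thus $t^*\in(a,b)$, where $a=c+l\theta$ and $b=a+\theta$ for some $l$.

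Pick $t'\in(t^*,b)$. The set $\mathcal R_{t'-t^*}(\bar y(t^*))$ is a neighborhood of $\bar y(t')$. By continuity it is also a neighborhood of $\bar y(t'+\sigma)$ for some $\sigma\in(0,b-t')$. Continue from there with the input that $\bar y$ uses on $[t'+\sigma,b]$. Its flow is a local homeomorphism, so $\mathcal R_{b-t^*-\sigma}(\bar y(t^*))$ is a neighborhood of $\bar y(b)$.

Every state near $\bar y(a)$ reaches $\bar y(t^*)$ in time $t^*-a$. Consequently, every state near $\bar y(a)$ reaches every state near $\bar y(b)$ in time $\theta-\sigma$.

For $k=k_j+l+1$, we have $x(t_k)=y(t_{k-1})\to\bar y(a)$ and $y(t_k)\to\bar y(b)$. Hence $\theta-\sigma\in\Theta_k$ for large $j$. Then (7) gives $\theta_k\le\theta-\sigma+h_k<\theta$, a contradiction.

Therefore $\theta_k\to0$. For $t\in[t_k,t_{k+1}]$, both $x(t)$ and $y(t)$ are reached from $y(t_{k-1})$ in time at most $2\theta_{k-1}$. Since the leader is bounded, $\|x(t)-y(t)\|\le C\theta_{k-1}$ for large $k$. ∎

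**Remark 3.2.** The argument is pathwise, so the leader may react to the follower.

**Remark 3.3.** Suppose also that $y(0)$ is reachable from every $y(t)$. Then preview cannot enlarge the domain of attraction. Indeed, any converging follower passes near $\bar y(t^*-1)$, where $t^*$ is a regular time. From there it can reach a state of the leader near $\bar y(t^*+1)$, and then $y(0)$.

### 3.3 Controllability of the VTOL UAV

**Lemma 3.3.** Under Assumption 2.1, let a solution of (1) on $\mathbb R$ have its input in $\operatorname{int}U$ on a set of positive measure. Then it has uncountably many regular times.

*Proof.* There is a set $E$ of positive measure on which the input stays at a fixed positive distance from $\partial U$. In particular, $T>0$ on $E$. Let $I$ be a compact interval that meets $E$ in positive measure. We show that the linearization on $I$ is controllable by bounded input variations supported in $E\cap I$.

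Write the attitude variation as $\psi^\times R$, mark the other variations by tildes, and put $b=Re_3$. The linearization is

$$
\dot{\tilde p}=\tilde v,\qquad m\dot{\tilde v}=\tilde Tb+T\psi^\times b,\qquad \dot\psi=R\tilde\omega,\qquad \dot{\tilde\omega}=A(t)\tilde\omega+J^{-1}\tilde\tau,
$$

with $A$ continuous. If it is not controllable in this way, there is a nonzero solution of the adjoint system

$$
\dot\lambda_p=0,\qquad \dot\lambda_v=-\lambda_p,\qquad \dot\lambda_\psi=-\frac Tm b^\times\lambda_v,\qquad \dot\lambda_\omega=-R^T\lambda_\psi-A^T\lambda_\omega
$$

with $b^T\lambda_v=0$ and $\lambda_\omega=0$ almost everywhere on $E\cap I$.

An absolutely continuous function has zero derivative almost everywhere on its zero set. Almost everywhere on $E\cap I$, we therefore obtain first $\lambda_\psi=0$ and then $b^\times\lambda_v=0$. Together with $b^T\lambda_v=0$, this gives $\lambda_v=0$, and then $\lambda_p=0$. The adjoint solution thus vanishes, a contradiction.

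Choose twelve variations whose end values span the tangent space. Their small linear combinations keep the input in $U$. The inverse and implicit function theorems give, on $I$, both steering properties of Definition 3.1. Hence every density point of $E$ is regular. ∎

**Lemma 3.4.** Under Assumption 2.1, system (1) is controllable and satisfies the rank condition.

*Proof.* Let $o=(0,0,I_3,0)$. Apply $T=mg$ and $\tau=-cJ\omega/\|J\omega\|$ with a small $c>0$. Then $\|J\omega\|$ decreases at rate $c$, so the rotation stops in finite time. Next perform a rest-to-rest rotation to $R=I_3$. Its torque scales with the inverse square of its duration, so it is admissible when performed slowly.

Apply Lemma 3.3 to hovering. It shows that every state near $o$ can be steered to $o$ in unit time. System (1) is invariant under $(p,v)\mapsto(p+a+tb,\,v+b)$ for constant vectors $a,b$. Finitely many such transfers therefore bring the velocity to zero, and finitely many more bring the position to zero. Thus $o$ is reachable from every state.

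Reversing time and the signs of $v$ and $\omega$ preserves (1) and fixes $o$. Hence every state is reachable from $o$. The rank condition follows from Theorem 3.1(ii). ∎

### 3.4 Local feedback development

The following high-gain construction is of a standard kind. It is used only when the leader has a uniform margin.

**Lemma 3.5.** Given $0<\underline T\le\overline T$ and $\Omega'>0$, there are a feedback $\varphi$ and constants $c,r,\alpha>0$ with the following property. Let $\hat x$ solve (1) with input $\hat u$, where $\underline T\le\hat T\le\overline T$ and $\|\hat\omega\|\le\Omega'$ for $t\ge t_0$. If $\|x(t_0)-\hat x(t_0)\|\le r$, then $u=\hat u+\varphi(x,\hat x)$ gives

$$
\|x(t)-\hat x(t)\|+\|u(t)-\hat u(t)\|\le ce^{-\alpha(t-t_0)}\|x(t_0)-\hat x(t_0)\|. \tag{8}
$$

*Proof.* Write $\hat R^TR=\exp(\phi^\times)$ near the identity. For a gain $\kappa>0$, define

$$
z_1=\kappa^3\hat R^T(p-\hat p),\qquad z_2=\kappa^2\hat R^T(v-\hat v),\qquad z_3=\kappa\phi,\qquad z_4=\omega-\hat\omega.
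$$

Take

$$
T=\hat T+\frac m\kappa a_T,\qquad \tau=\hat\tau+\omega^\times J\omega-\hat\omega^\times J\hat\omega+\kappa Ja_\tau,
$$

where $a_T$ and $a_\tau$ are linear in $z$. Up to terms that are $O(\|z\|^2)$ uniformly in time,

$$
\begin{aligned}
\dot z_1&=\kappa z_2-\hat\omega^\times z_1, &\qquad \dot z_2&=\kappa\Big(\tfrac{\hat T}{m}z_3^\times e_3+a_Te_3\Big)-\hat\omega^\times z_2,\\
\dot z_3&=\kappa z_4-\hat\omega^\times z_3, &\qquad \dot z_4&=\kappa a_\tau.
\end{aligned}
$$

The terms multiplied by $\kappa$ form four independently actuated chains:

$$
(z_1^x,z_2^x,z_3^y,z_4^y),\qquad (z_1^y,z_2^y,-z_3^x,-z_4^x),\qquad (z_1^z,z_2^z),\qquad (z_3^z,z_4^z).
$$

Each has the form $\dot\xi_l=b_l(t)\xi_{l+1}$, with every $b_l$ between positive constants.

Such a chain admits constant gains and a constant quadratic Lyapunov function. For $l=1$, take $\xi_2=-\xi_1$. Suppose that $\xi_{l+1}=K\xi$, with $\xi=(\xi_1,\dots,\xi_l)$, gives $\dot V\le-\|\xi\|^2$. Put $\zeta=\xi_{l+1}-K\xi$ and $\xi_{l+2}=-k\zeta$. Then

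$$
\tfrac{d}{dt}(V+\zeta^2)\le-\|\xi\|^2+C\|\xi\||\zeta|+(C-2k\inf b_{l+1})\zeta^2,
$$

which is negative definite for large $k$.

Summing over the four chains gives a positive definite quadratic form $V$, independent of $\kappa$, with

$$
\dot V\le-(\kappa-C\Omega')\|z\|^2+O(\|z\|^3).
$$

Fix $\kappa>C\Omega'$. Near zero, $\|z\|$ and $\|x-\hat x\|$ are comparable and $\|u-\hat u\|\le C\|z\|$. This proves (8). ∎

Suppose now that $\mu(t)\ge\mu_0>0$ and $\|\omega_0(t)\|\le\Omega$ for known constants. Apply Lemma 3.5 with $\underline T=\mu_0/2$, $\overline T=\max_UT$ and $\Omega'=\Omega+1$.

**Law 3.** Follower $i$, at depth $\ell$, starts with Law 2. It switches permanently to $u_i=u_{\pi(i)}+\varphi(x_i,x_{\pi(i)})$ at the first sampling time at which its parent reports having switched and

$$
\|x_i-x_{\pi(i)}\|\le\min\big\{r,\ 2^{-\ell-1}\min\{\mu_0,1\}/c\big\}. \tag{9}
$$

The leader counts as switched from the start.

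### 3.5 Stability analysis

Each follower now treats its parent as its leader. No estimates of the leader's state are exchanged.

**Theorem 3.3.** Under Assumptions 2.1–2.3, the following hold from arbitrary initial states, with all inputs in $U$.

(i) If $u_0$ is uniformly regulated and the leader is independent of the draws, then Law 1, with independent draws for each follower, almost surely gives $x_i=x_0$ for all $i$ after a finite time.

(ii) If
$$
\limsup_{t\to\infty}\int_t^{t+1}\mu(\sigma)\,d\sigma>0, \tag{10}
$$
then Law 2 achieves (2).

(iii) If $\mu\ge\mu_0>0$ and $\|\omega_0\|\le\Omega$ for known constants, then Law 3 achieves (2) exponentially. Moreover, $e(t)=\max_i\|x_i(t)-x_0(t)\|$ satisfies $e(t)\le Ce^{-\alpha t}e(0)$ whenever $e(0)$ is sufficiently small.

*Proof.* Each part is proved by induction on the depth. Lemma 3.4 supplies controllability and the rank condition.

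(i) Condition on the draws of the ancestors of follower $i$. Almost surely, the parent's state and input coincide with the leader's after a finite time. The parent is then bounded, has a uniformly regulated input, and is independent of the draws of $i$. Theorem 3.1(i) applies.

(ii) Choose $\sigma_j\to\infty$ along which the integral in (10) stays above a positive constant, and extract a limit trajectory. The function $\operatorname{dist}(\cdot,\partial U)$ is continuous and concave on $U$, so its integral is weakly upper semicontinuous. The limit input therefore lies in $\operatorname{int}U$ on a set of positive measure. By Lemma 3.3, this limit trajectory has uncountably many regular times.

A parent that converges to the leader is bounded and has the same limit trajectory. By Theorem 3.2, its children converge as well.

(iii) Suppose that the ancestors of $i$ have all switched. Summing (8) and (9) along the tree gives

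$$
\|u_{\pi(i)}-u_0\|\le\mu_0/2,\qquad \|\omega_{\pi(i)}-\omega_0\|\le1/2.
$$

Since $T_0\ge\mu_0$, the parent satisfies the hypotheses of Lemma 3.5. It also converges to the leader.

If $i$ never switched, the argument for (ii) would give $x_i-x_{\pi(i)}\to0$, which forces a switch. So $i$ switches in finite time. From then on, the same two bounds hold for $i$, so $u_i\in U$. Estimate (8) gives exponential convergence.

If $e(0)$ is small, all followers switch at time zero. Summing (8) along the tree gives the last assertion. ∎

## 4 Examples

The following analytical examples show the scope of the hypotheses. No numerical simulations are reported.

**Example 4.1 (Individual rotor limits).** For a quadrotor, $U$ is the image of $[0,f_{\max}]^4$ under an invertible allocation matrix. Assumption 2.1 says only that hovering puts each rotor strictly between its limits.

Take any admissible maneuver of finite duration, including flips, free fall and time-optimal segments. By Lemma 3.4, it extends to a periodic flight through hover. If the leader pauses in hover once per period, however briefly, then (10) holds. Identical followers then converge to it from every initial state. If its input is uniformly regulated, Theorem 3.3(i) applies without any pause.

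**Example 4.2 (Randomization is needed in general).** Let $\dot x=u$, $|u|\le1$, on the unit circle. This system is controllable and satisfies the rank condition. Fix any deterministic causal law, and start the leader opposite the follower.

At each time $k/2$, the leader compares their arc distance with $2$. If the distance is at most $2$, the leader runs away at full speed for half a time unit, and the distance cannot decrease. Otherwise the leader rests, and the distance stays above $3/2$.

This recursion defines a fixed leader, with a uniformly regulated input, from which the follower always stays at distance at least $3/2$. Thus Theorem 3.1(i) has no deterministic counterpart, even for asymptotic tracking.

**Example 4.3 (Law 2 needs a condition such as (10)).** Let $H$ be the half-turn about the vertical axis, acting on $p$, $v$ and $R$. It is a symmetry of (1). Start the leader at $Hx(0)$, and let it use the inputs that Law 2 selects for the follower. Then $y=Hx$ and $x(t_{k+1})=Hx(t_k)$.

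The sampled states alternate between two points, and the transfers have bounded duration. Both vehicles are therefore bounded. Their attitudes differ by a half-turn forever.

**Example 4.4 (Boundedness is needed).** Suppose that $(\overline T,0)\in U$, where $\overline T$ is the largest available thrust. An upright, non-rotating leader with this constant input has the greatest possible vertical acceleration. A follower that starts lower with the same velocity never closes the gap. Thus Assumption 2.2 cannot be dropped from Theorem 3.3(i).

## 5 Conclusion

With a known model and exact measurements, a follower need not be stronger than a bounded leader. For controllable analytic control-affine systems, strong accessibility is the exact condition for almost sure finite-time tracking of non-reacting leaders with uniformly regulated inputs. For identical VTOL UAVs with an interior hover input on a rooted directed graph, deterministic global tracking needs only state samples and a margin that does not fade. A known uniform margin and angular velocity bound, with input feedforward, add local exponential stability.

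Three questions are not settled here: whether some deterministic law tracks every bounded, permanently saturated VTOL leader; whether Theorem 3.1 extends to all measurable leader inputs; and whether the laws can be made efficient and robust.

## References

[1] M.-D. Hua, T. Hamel, P. Morin and C. Samson, "Introduction to feedback control of underactuated VTOL vehicles," *IEEE Control Systems Magazine*, 33(1), 2013.

[2] Y. Zou and Z. Meng, "Coordinated trajectory tracking of multiple vertical take-off and landing UAVs," arXiv preprint, 2017; *Automatica*, 99, 2019.

[3] Q. Yang, M. Wang and A. Tayebi, "MPC-based trajectory tracking for a quadrotor UAV with uniform semi-global asymptotic stability guarantees," arXiv:2603.27576, 2026.

[4] L. Martins, C. Cardeira and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069, 2026.

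[5] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962, 2026.

[6] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Transactions on Automatic Control*, 42(10), 1997.

[7] D. A. Lizárraga, "Obstructions to the existence of universal stabilizers for smooth control systems," *Mathematics of Control, Signals, and Systems*, 16, 2004.

[8] B. Bollobás, I. Leader and M. Walters, "Lion and man – can both win?" arXiv:0909.2524, 2009.

[9] O. Yufereva, "Lion and man game in compact spaces," arXiv:1609.01897, 2016.

[10] E. Cockayne, "Plane pursuit with curvature constraints," *SIAM Journal on Applied Mathematics*, 15(6), 1967.

[11] V. Isler, S. Kannan and S. Khanna, "Randomized pursuit-evasion in a polygonal environment," *IEEE Transactions on Robotics*, 21(5), 2005.

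[12] G. Lafferriere and H. J. Sussmann, "A differential geometric approach to motion planning," in *Nonholonomic Motion Planning*, Kluwer, 1993.

[13] H. J. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems," *Journal of Differential Equations*, 12, 1972.

[14] P. K. Friz and N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, 2010, Chapters 7 and 10.

[15] A. Nagel, E. M. Stein and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Mathematica*, 155, 1985.

[16] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004, Chapters 5 and 8.
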